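# Finding Estimands and Listing Front-door Sets without the Causal Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for finding front-door sets, like identification algorithms in general, take a causal diagram as input. We ask which effects can still be identified from a time order of the variables and one known direct cause, an *anchor*, of each treatment. The observed distribution is assumed to be discrete, positive and exactly known. We give an algorithm that is sound for almost all mechanisms, whatever the diagram and whatever the joint law of the latent variables. When the anchors happen to be unconfounded instruments, a polynomial-time graphical criterion describes its reach. If the true diagram contains no *trap*, the algorithm returns the effect. If it contains one and its latent variables are rich enough, then every procedure with the same soundness guarantee fails for almost all mechanisms. The criterion covers single-treatment back-door and front-door effects and the napkin graph, but excludes some identifiable effects. For one treatment with an instrument, we also list generalized front-door sets with linearly many tests between outputs, provided the candidates are causes of the outcome. Without this proviso, exponentially many such tests can be necessary.

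## 1 Introduction

When an experiment is out of reach, the effect of treatments $\mathbf X$ on outcomes $\mathbf Y$ has to be computed from observations and assumptions. The assumptions usually take the form of a causal diagram, and given the diagram the identification problem is solved [15, 20, 23, 11]. Its best-known solutions are back-door (BD) adjustment and the front-door (FD) formula

$$P(y\mid do(x))=\sum_z P(z\mid x)\sum_{x'}P(y\mid x',z)P(x'). \tag{1}$$

Jeong, Tian and Bareinboim [13] showed how to find and list the sets that satisfy Pearl's FD criterion. Their algorithms have since been accelerated [25], and the criterion has been weakened [26] and made complete [10]. All of this work needs the diagram, a limitation that [13] raises explicitly.

Learning a Markov equivalence class first [12] does not remove the limitation. Adding $X\to Y$ to Fig. 1a destroys identifiability and changes no conditional independence. The two diagrams differ instead in a *Verma constraint* [17, 24]: in Fig. 1a, $\sum_x P(y\mid x,z,a)P(x\mid a)$ does not vary with $a$.

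| | Directed edges | Bidirected edges |
|---|---|---|
| (a) | $A\to X\to Z\to Y$ | $X\leftrightarrow Y$ |
| (b) | $A\to X$, $\;W\to Z\to X\to Y$ | $X\leftrightarrow W\leftrightarrow Y$ |
| (c) | $A\to X_1\to Y_1$, $\;A\to X_2\to Y_2$ | $Y_1\leftrightarrow X_2\leftrightarrow X_1\leftrightarrow Y_2$ |

*Figure 1: Three diagrams with an anchor $A$: (a) the front door, (b) the napkin, (c) an identifiable joint effect that the data cannot certify.*

An auxiliary variable such as $A$ has been used to certify BD sets from data [6, 4, 18]. Bhattacharya and Nabi [2] use the constraint above to test the FD assumptions, and [19] obtains FD-like formulas from knowledge of the treatment's children. The link between causation and invariance also drives [22, 16, 21]. The methods of [2, 4, 6, 18, 19] each address formulas of a prescribed shape. They leave open whether nested estimands can be certified, and where the limit of all such methods lies.

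This paper answers both questions, for discrete positive models with a known time order. Our contributions are the following.

1. We give an algorithm that searches a family of arbitrarily nested estimands and accepts one by testing equalities in the data. For almost all mechanisms, any accepted estimand is correct (Thm. 1). The anchors need not be valid instruments, and the finite latent distribution is arbitrary.

2. For diagrams in which the anchors are unconfounded instruments, we give a necessary and sufficient graphical condition for its success. When the condition fails and the latent variables are rich enough, no equally sound procedure succeeds (Thm. 2).

3. For one treatment with an instrument, we find and list generalized FD sets under the constraint $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ of [13], using tests in place of the diagram. The delay is linear if $\mathbf R$ consists of causes of $\mathbf Y$, and can be exponential otherwise (Thm. 3).

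## 2 Preliminaries

**Notation.** Capital letters denote variables, small letters their values, and bold letters sets. Each observed variable in $\mathbf V$ has a finite domain with at least two values. $\mathbf V$ carries a total order $<$, and $\mathbf S_{\le W}$ denotes the members of $\mathbf S$ up to $W$. The ancestors $An(\mathbf S)$ include $\mathbf S$.

In a diagram $\mathcal G$, a set is *connected* if the bidirected edges inside it connect it. The *districts* of a set are its maximal connected subsets. $\mathcal G_{\overline X}$ lacks the edges with an arrowhead at $X$, and $\mathcal G_{\underline X}$ lacks the edges out of $X$.

**Structural causal models.** A *frame* consists of a DAG on $\mathbf V$ whose edges respect $<$, a finite exogenous variable $U_W$ for each $W\in\mathbf V$, and an arbitrary joint law $\mu$ of these exogenous variables. A model is a frame together with *mechanisms*, which are positive conditional distributions $\theta_W(w\mid pa_W,u_W)$. Put

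$$Q[\mathbf S](\mathbf v)=\sum_{\mathbf u}\mu(\mathbf u)\prod_{W\in\mathbf S}\theta_W(w\mid pa_W,u_W).$$

Then $P=Q[\mathbf V]$ and $P(\mathbf s\mid do(\mathbf v\setminus\mathbf s))=Q[\mathbf S]$.

A *frame of the diagram* $\mathcal G$ has the directed edges of $\mathcal G$ and one independent latent variable for each bidirected edge. In it, $U_W$ lists the latent variables at $W$.

"Almost all" refers to Lebesgue measure on the mechanisms of a fixed frame. A function computed from $P$ is *free of* $Z$ in a frame if, for all mechanisms, it does not vary with $z$. Otherwise it *depends on* $Z$.

**Identification without the diagram.** Fix disjoint sets $\mathbf X,\mathbf Y,\mathbf A$. The members of $\mathbf A$ are the anchors.

**Definition 1 (Sound procedure).** A procedure receives $P$, the order, and $\mathbf X,\mathbf Y,\mathbf A$. It outputs a table for $P(\mathbf y\mid do(\mathbf x))$, or $\perp$. It is *sound* if, in every frame where each treatment has a parent in $\mathbf A$, its output is correct or $\perp$ for almost all mechanisms.

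**Definition 2 (Generalized FD set [26, 10]).** For a single treatment $X$, a set $\mathbf Z$ is a *generalized FD set* if

- (G1) $X$ and $\mathbf Z$ are $d$-separated in $\mathcal G_{\underline X}$, and
- (G2) $\mathbf Z$ $d$-separates $X$ from $\mathbf Y$ in $\mathcal G_{\overline X}$.

Every set satisfying Pearl's criterion is a generalized FD set, and Eq. (1) holds for all generalized FD sets [10, Prop. 3.3 and Thm. 3.5].

## 3 Finding An Estimand

The procedure FindEstimand tries candidate computations, called plans, until one passes a test on the data.

> **Algorithm 1** FindEstimand$(P,<,\mathbf X,\mathbf Y,\mathbf A)$
>
> **Step 1:** for every plan, with target set $\mathbf D$:
>
> &emsp;**Step 2:** compute its kernels $k_W$, for $W\in\mathbf D$.
>
> &emsp;**Step 3:** if no $k_W$ varies with a variable outside $\mathbf D\cup\mathbf X$, return $\sum_{\mathbf d\setminus\mathbf y}\prod_{W\in\mathbf D}k_W$.
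>
> Return $\perp$.

### Step 1 of FindEstimand

**Definition 3 (Plan).** A plan has a *target set* $\mathbf D$ with $\mathbf Y\subseteq\mathbf D\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf A)$, and a tree of sets, called *blocks*, with root $\mathbf V$. Write $\mathbf N=\mathbf V\setminus\mathbf D$.

1. A block may have one *pivot*, which is one of its members in $\mathbf N$. An anchor can be the pivot only of a singleton block.
2. A block without a pivot that lies inside $\mathbf D$ may be *final*, and then it has no children.
3. The children of any other block partition its non-pivot members.

Up to repeated blocks there are finitely many plans. For a block $\mathbf S$, let $\mathbf M(\mathbf S)$ be the set of pivots of the blocks strictly above it. Each $W\in\mathbf D$ lies in one final block $\mathbf S$, and we write $\mathbf M_W=\mathbf M(\mathbf S)$.

### Step 2 of FindEstimand

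Each member $W$ of a block $\mathbf S$ receives a kernel $k^{\mathbf S}_W$, a conditional distribution of $W$ given earlier variables. At the root, $k^{\mathbf V}_W=P(w\mid\mathbf v_{<W})$. Let $\mathbf S'$ be the child of $\mathbf S$ that contains $W$. If $\mathbf S$ has a pivot $J<W$, put

$$k^{\mathbf S'}_W=\frac{\sum_j\prod_{B\in\mathbf S_{\le W}}k^{\mathbf S}_B}{\sum_j\prod_{B\in\mathbf S_{<W}}k^{\mathbf S}_B}. \tag{2}$$

Otherwise put $k^{\mathbf S'}_W=k^{\mathbf S}_W$. Finally, $k_W$ is the kernel of $W$ in its final block. Computing it involves sums over $\mathbf M_W$ only.

Eq. (2) is the operation of Tian and Pearl [23], called primal fixing in [3]. Here it is applied with no diagram to justify it.

**Example 1.** In Fig. 1a, take $\mathbf D=\{Z,Y\}$. Split the root into $\{A\},\{Z\},\{X,Y\}$, with pivots $A$ and $X$. Then $k_Z=P(z\mid x,a)$ and $k_Y=\sum_{x'}P(y\mid x',z,a)P(x'\mid a)$.

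**Example 2.** In Fig. 1b, with $A$ first in the order, take $\mathbf D=\{Y\}$. Split the root into $\{A\},\{Z\},\{W,X,Y\}$. Give the last block the pivot $W$ and the children $\{X\},\{Y\}$. Then

$$k_Y=\frac{\sum_wP(x,y\mid z,w,a)P(w\mid a)}{\sum_wP(x\mid z,w,a)P(w\mid a)}.$$

### Step 3 of FindEstimand

In Example 2, the test asks that $k_Y$ vary with neither $a$ nor $z$. The next lemma turns such statements about values into statements about mechanisms.

**Lemma 1 (From values to mechanisms).** Fix a frame. Let $f$ be a kernel $k_W$ with $Z\notin\mathbf M_W\cup\{W\}$, or a conditional $P(w\mid\mathbf c)$ with $Z\in\mathbf C$. If $f$ is free of $Z$, then $f$ varies neither with the mechanism of $Z$ nor with the mechanism of any child of $Z$.

We may therefore replace those mechanisms by interventions without changing $k_W$. This alone does not prove correctness, because different kernels tolerate different interventions. A variable can be summed out in one kernel and held fixed in another, while being an unrecognized cause of $\mathbf D$. The main work is to show that the kernels nevertheless fit together.

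**Lemma 2 (Correctness of a plan).** Fix a frame in which each treatment has a parent in $\mathbf A$. If every $k_W$, $W\in\mathbf D$, is free of all variables in $\mathbf N\setminus\mathbf X$, then $\prod_{W\in\mathbf D}k_W=P(\mathbf d\mid do(\mathbf x))$ for all mechanisms.

**Theorem 1 (Soundness of FindEstimand).** FindEstimand is sound in the sense of Def. 1.

## 4 Deciding When An Estimand Can Be Found

Let $\mathcal G$ be the true diagram. Let $\mathbf D^*$ consist of the variables with a directed path to $\mathbf Y$ that contains no treatment, including $\mathbf Y$ itself.

**Definition 4 (Trap).** A *trap* is a connected set $\mathbf T$ that contains a treatment and in which every member outside $\mathbf D^*$ has a child in $\mathbf T$.

Traps resemble the hedges of [20], which obstruct identification when the diagram is known. The difference is that the members of a trap in $\mathbf D^*$ need not be connected within $\mathbf D^*$.

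**Example 3.** Figs. 1a and 1b contain no trap. In Fig. 1c, $\{X_1,X_2,Y_1,Y_2\}$ is a trap, although the diagram identifies the effect as $P(y_1\mid x_1)P(y_2\mid x_2)$.

**Proposition 1.** If there is a single treatment, and $\mathcal G$ has a BD set or a generalized FD set, then $\mathcal G$ has no trap.

**Theorem 2 (Completeness of FindEstimand).** Let $\mathcal G$ respect the order, with $n$ nodes and $m$ edges. Suppose each treatment has a parent in $\mathbf A$, and no anchor lies in $\mathbf D^*$ or has a bidirected edge.

1. If $\mathcal G$ has no trap, then in every frame of $\mathcal G$, FindEstimand returns $P(\mathbf y\mid do(\mathbf x))$ for almost all mechanisms.
2. If $\mathcal G$ has a trap, take the frame of $\mathcal G$ whose latent variables are uniform on $2^L$ values, for any large enough $L$. In this frame, every sound procedure returns $\perp$ for almost all mechanisms.

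Which case holds can be decided from $\mathcal G$ in $O(n(n+m))$ time.

Part 2 covers all procedures, including those that use inequality constraints or compute no formula. The conditions on the anchors, beyond being parents of the treatments, are not given to the algorithm. If they are false, it remains sound.

## 5 Enumerating Front-door Sets

We now return to the listing problem of [13]. There is one treatment $X$, the unknown diagram has $A\to X$ as its only edge at $A$, and no time order is needed.

As is usual in constraint-based discovery, a *test* reports whether an equality holds in all models of the true diagram. We allow conditional independence tests, and tests of whether the functional

$$\varphi_{\mathbf Z}=\sum_xP(\mathbf y\mid x,\mathbf z,a)P(x\mid a)$$

of [2] is free of $A$. Candidate sets are disjoint from $\{A,X\}\cup\mathbf Y$.

**Lemma 3.** $\mathbf Z$ satisfies (G1) if and only if $A\perp Z\mid X$ for every $Z\in\mathbf Z$. In that case, $\mathbf Z$ satisfies (G2) if and only if $\varphi_{\mathbf Z}$ is free of $A$.

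The branching in the next algorithm is that of [27, 13].

> **Algorithm 2** ListFDByTests$(\mathbf I,\mathbf R)$
>
> 1. Let $\mathbf R'=\{Z\in\mathbf R: A\perp Z\mid X\}$. If $\mathbf I\subseteq\mathbf R'$, call List$(\mathbf I,\mathbf R')$.
> 2. List$(\mathbf I',\mathbf R'')$: if $\varphi_{\mathbf R''}$ depends on $A$, return. Otherwise, if $\mathbf I'=\mathbf R''$, output it. Otherwise pick $Z\in\mathbf R''\setminus\mathbf I'$, and call List$(\mathbf I'\cup\{Z\},\mathbf R'')$ and List$(\mathbf I',\mathbf R''\setminus\{Z\})$.

**Theorem 3 (Correctness of ListFDByTests).** In the setting of this section:

1. If $\mathbf R\subseteq An(\mathbf Y)$, the algorithm lists exactly the generalized FD sets with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$, with a delay of $O(|\mathbf R|+1)$ tests. Its first $|\mathbf R|+1$ tests find such a set or show that none exists.
2. Without the assumption on $\mathbf R$, every deterministic algorithm that finds such a set using these two kinds of tests needs at least $2^{|\mathbf R|}-2$ tests in the worst case.

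## 6 Discussion and Conclusions

Several limitations remain. The results concern exact discrete distributions, and FindEstimand searches at least exponentially many plans. Theorems 1 and 2 need a time order. Theorem 2 does not characterize success when an anchor is confounded or acts on a mediator, a case that [2] allows.

Part 2 of Thm. 2 also relies on soundness being required under every latent distribution. If it is required only in frames of diagrams, the proof still applies when some trap has at most two members in $\mathbf D^*$, as in Fig. 1c. We leave the other traps open under that weaker requirement.

Within these limits, traps play the role that hedges play when the diagram is known. With a time order and unconfounded instruments, a trap-free effect can be discovered and certified from the data. An effect with a trap requires further assumptions.

## A Appendix

### A.1 Soundness

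**Proof of Lemma 1.** Since the DAG respects the order, $P(\mathbf v_{\le B})=Q[\mathbf V_{\le B}]$ for every $B$. A general marginal is a sum of values of $Q$ on its ancestors. So $f$ is a subtraction-free rational function of the mechanism entries, and it is continuous wherever the entries it uses are positive.

Write $f(z)$ for its value at $Z=z$. Because $Z$ is never summed, $f(z)$ uses $\theta_Z$ only through the entries $\theta_Z(z\mid\cdot)$. It uses the mechanism of a child $C$ only through the entries with $Z=z$. Fix $z'\ne z$.

Given two mechanisms $\theta_C,\theta'_C$, form one that agrees with $\theta_C$ at $z$ and with $\theta'_C$ at $z'$. Since $f(z)=f(z')$ for all three mechanisms, $f$ has the same value at $\theta_C$ and $\theta'_C$.

Multiplying the entries $\theta_Z(z\mid\cdot)$ by a constant does not change $f(z)$. For a conditional, the constant cancels. For a kernel, it multiplies only the kernels of $Z$, and it cancels in (2) for every other variable. Now replace $\theta_Z$ by $c\theta_Z+(1-c)\delta_{z'}$, with $0<c<1$. The value $f(z)$ is unchanged and equals the new $f(z')$. As $c\to0$, the latter tends to a limit that does not involve $\theta_Z$. ∎

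Deleting a set $\mathbf B$ from a frame gives a *subframe*, with the induced DAG and the marginal of $\mu$. The *restricted plan* removes $\mathbf B$ from every block, and discards empty blocks and pivots in $\mathbf B$.

**Proposition A.1 (Deleting variables).**

(a) If a kernel or conditional is free of a variable, the same holds in every subframe that retains that variable and the variable being predicted.

(b) Suppose $\mathbf B\subseteq\mathbf N$ and $k_W$ does not vary with the mechanisms of $\mathbf B$. Then $k_W$ at $\mathbf B=\mathbf b$ equals the kernel of the restricted plan computed from $P(\mathbf v\setminus\mathbf b\mid do(\mathbf b))$.

*Proof.* For (a), extend a model of the subframe by making $\mathbf B$ uniform and ignored by all other mechanisms. Kernels and conditionals of the retained variables are unchanged.

For (b), give each $B\in\mathbf B$ a mechanism $\rho_B(b)$ that ignores its inputs. Every kernel of $B$ then equals $\rho_B$, and this factor cancels in (2) for other variables unless $B$ is the pivot. The other root kernels are the conditionals under intervention on $\mathbf B$. Let each $\rho_B$ tend to the point mass at its prescribed value. By induction down the tree, the kernels of $\mathbf V\setminus\mathbf B$ have positive limits. In the limit, a step with pivot $B$ merely substitutes the prescribed value, and every other step is a step of the restricted plan. ∎

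For $W$ in a block $\mathbf S$, its *plain conditional* is

$$p^{\mathbf S}_W=P\big(w\mid\mathbf v_{<W}\setminus\mathbf m(\mathbf S)\big).$$

The root is *clean*. Another block $\mathbf S$ is clean if its parent is clean and all plain conditionals of its sibling blocks are free of $\mathbf S\cap\mathbf N$.

**Proposition A.2 (Clean blocks).** The kernels of every child of a clean block equal its plain conditionals.

*Proof.* We show by induction down the tree that a clean block $\mathbf S$ satisfies

$$P(\mathbf v\setminus\mathbf m(\mathbf S))=\prod_{W\in\mathbf S}k^{\mathbf S}_W\prod_{B\notin\mathbf S\cup\mathbf M(\mathbf S)}p_B .$$

Here $p_B$ is the plain conditional of $B$ in the block where it left the path from the root to $\mathbf S$. At the root this is the chain rule.

If $\mathbf S$ has a pivot $J$, cleanness says that every $p_B$ is free of $J$. Sum over $j$. By telescoping in (2), the first product becomes the product of the kernels of the children. With or without a pivot, we obtain a product with one conditional distribution for each remaining variable given earlier ones. Such a factorization of a positive distribution is unique. Hence the kernels of the children are plain, and the display holds for each child. ∎

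We next need a substitute for $d$-separation that is valid for arbitrary $\mu$. For $\mathbf O\subseteq\mathbf V$, call the members of $An(\mathbf O)\setminus\mathbf O$ *hidden*. A set $\mathbf K\subseteq An(\mathbf O)$ is *detached* for $\mathbf O$ if

- (i) the exogenous variables of $\mathbf K$ are independent of those of $An(\mathbf O)\setminus\mathbf K$, and
- (ii) no edge from a hidden variable into $An(\mathbf O)$ has exactly one end in $\mathbf K$.

Detached sets are closed under complements. They are also closed under intersections, since two product decompositions of a distribution have a common refinement. So the minimal nonempty detached sets, which we call *clusters*, partition $An(\mathbf O)$. By (ii), every hidden member of a cluster reaches $\mathbf O$ by a directed path inside that cluster.

**Proposition A.3 (Clusters).** Let $W$ be the last member of $\mathbf O$, and let $\mathbf K$ be its cluster. Then $P(w\mid\mathbf o\setminus w)$ depends on $Z\in\mathbf O\setminus\{W\}$ if and only if $Z$ is in $\mathbf K$ or has a child in $\mathbf K$.

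*Proof.* Put $g=\sum_{\mathbf k\setminus\mathbf o}Q[\mathbf K]$. By (i) and (ii), $P(\mathbf o)$ is the product of $g$ and a factor that does not involve $w$. So the conditional equals $g/\sum_wg$, which proves "only if".

For the converse, fix $\mathbf o$. Regard $g$ as a polynomial in the free parameters of the mechanisms of $\mathbf K$. It has degree at most one in each mechanism. Suppose $g=g'g''$, where the factors involve the mechanisms of complementary subsets $\mathbf K',\mathbf K''$ of $\mathbf K$. We show that $\mathbf K'$ is detached.

Name two values of each variable 0 and 1, with $\mathbf o$ all ones. The polynomial identity also holds for mechanisms with zero entries.

For (i), let each $B\in\mathbf K$ equal 1 with probability $\psi_B(u_B)$ if all its hidden parents equal 1, and let it equal 0 in all remaining cases. The event $\mathbf o$ forces every hidden member of $\mathbf K$ to equal 1, so $g=E\prod_B\psi_B(U_B)$. Setting $\psi=1$ on either side shows that this expectation is the product of the expectations over $\mathbf K'$ and $\mathbf K''$. The functions $\psi_B$ are arbitrary, so the two sides are independent.

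For (ii), let $H\to C$ be an edge in $\mathbf K$ with $H$ hidden. Let $H=1$ with probability $s$. Let $C=1$ with probability $t$ if $H=1$, and $t'$ otherwise. Copy $C$ along a path to its first variable in $\mathbf O$, and set all other variables to 1. Then $g=st+(1-s)t'$, which is not a function of $s$ times a function of $(t,t')$. So $H$ and $C$ lie on the same side.

Since $\mathbf K$ is minimal, $\mathbf K'$ is empty or equal to $\mathbf K$. By the degree bound, every factorization of $g$ has the form above. Thus $g$ is irreducible. Taking $g'=1$ shows that $g$ involves every mechanism of $\mathbf K$.

The denominator $\sum_wg$ does not involve $\theta_W$, so it is coprime to $g$. The conditional therefore varies with every mechanism of $\mathbf K$, and Lemma 1 gives "if". ∎

**Proof of Lemma 2.** The proof has three parts.

*1. Each kernel is an interventional conditional.* Fix $W\in\mathbf D$ and put $\mathbf F_W=\mathbf N\setminus(\mathbf X\cup\mathbf M_W)$. This set contains all anchors. By Lemma 1, $k_W$ does not vary with the mechanisms of $\mathbf F_W$ or $\mathbf X$.

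Delete these variables, using Prop. A.1. Every remaining pivot lies on the path to the final block of $W$. A block branching off this path therefore already carries its final kernels, which are free of the remaining variables of $\mathbf N$. By induction and Prop. A.2, those kernels are plain and every block on the path is clean. Hence

$$k_W=P(w\mid\mathbf d_{<W},do(\mathbf x,\mathbf f_W)). \tag{3}$$

This has the following consequence.

> (∗) If a directed path ends in $W\in\mathbf D$ and its other variables lie in $\mathbf N\setminus\mathbf X$, then they all lie in $\mathbf M_W$.

Otherwise, let $Z$ be the last variable of the path in $\mathbf F_W$. Let the subsequent variables pass on noisy copies of $Z$, and let all other variables be independent. Then (3) varies with $z$, contrary to the hypothesis.

*2. A reduction.* Let $\mathbf N'$ consist of the variables of $\mathbf N\setminus\mathbf X$ on paths as in (∗), and put $\mathbf B=\mathbf N\setminus\mathbf N'$. By (3), no $k_W$ varies with the mechanisms of $\mathbf B$. Also $P(\mathbf d\mid do(\mathbf b))=P(\mathbf d\mid do(\mathbf x))$. By Prop. A.1 we may delete $\mathbf B$.

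Now there are no treatments, every $k_W$ is free of $\mathbf N$, and we must show that $\prod_Wk_W=P(\mathbf d)$. Moreover:

> (∗∗) If a block $\mathbf S$ has a pivot $J$, there is a directed path from $J$ to some $C\in\mathbf S\setminus\{J\}$ whose interior lies in $\mathbf M(\mathbf S)$.

Indeed, take a path as in (∗) from $J$ to some $W\in\mathbf D$. Its variables before $W$ are pivots of blocks containing $W$, and $\mathbf S$ is one of these blocks. So the path lies in $\mathbf S\cup\mathbf M(\mathbf S)$. Let $C$ be its first variable in $\mathbf S$ after $J$.

If all blocks are clean, then $k_W=P(w\mid\mathbf v_{<W}\setminus\mathbf m_W)$ by Prop. A.2. Being free of $\mathbf N$, this equals $P(w\mid\mathbf d_{<W})$, and we are done.

*3. All blocks are clean.* Call a block $\mathbf S$ *bad* if there is a subframe retaining $\mathbf S\cup\mathbf M(\mathbf S)$ in which

- $\mathbf S$ is clean, and
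- some $p^{\mathbf S}_W$ depends on some $Z\in\mathbf N\setminus(\mathbf S\cup\mathbf M(\mathbf S))$.

A final block cannot be bad, by Props. A.1(a) and A.2. It therefore suffices to prove two claims. The first produces a bad block if some block is not clean. The second pushes badness down to a final block.

*Claim 1. If $\mathbf S$ is clean in a subframe retaining $\mathbf S\cup\mathbf M(\mathbf S)$, and one of its children is not, then $\mathbf S$ has a bad child.*

Consider the members of children of $\mathbf S$ whose plain conditional depends on a variable of $\mathbf N$ in a different child. Let $W$ be the earliest, and let $\mathbf S'$ be the child containing it. From the other children, delete all variables later than $W$. This leaves $p^{\mathbf S'}_W$ unchanged. By the choice of $W$ and Prop. A.1(a), $\mathbf S'$ is now clean. So it is bad.

*Claim 2. A bad block $\mathbf S$ that is not final has a bad child.*

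Work in the witnessing subframe, with witnesses $W$ and $Z$. By Claim 1 we may assume that all children are clean. It remains to find a child with a plain conditional that depends on $Z$. This is immediate if $\mathbf S$ has no pivot. Otherwise let $J$ be the pivot, and take $C$ from (∗∗).

Let $\mathbf K$ be the cluster of $W$ for $\mathbf O=\mathbf V_{\le W}\setminus\mathbf M(\mathbf S)$. By Prop. A.3, $Z$ is in $\mathbf K$ or has a child there. Let $W'=W$ if $J\notin\mathbf K$, and let $W'$ be the later of $W$ and $C$ otherwise. Then $W'\in\mathbf S\setminus\{J\}$. Put

$$\mathbf O'=\mathbf V_{\le W'}\setminus(\mathbf M(\mathbf S)\cup\{J\}).$$

Every member of $\mathbf K$ is an ancestor of $\mathbf K\cap\mathbf O$. That set lies in $\mathbf O'$, except possibly for $J$, which is then an ancestor of $C\in\mathbf O'$. Hence $\mathbf K\subseteq An(\mathbf O')$.

The hidden members of $\mathbf K$ remain hidden for $\mathbf O'$. So intersecting $\mathbf K$ with a set detached for $\mathbf O'$ gives a set detached for $\mathbf O$. By minimality, $\mathbf K$ lies inside one cluster for $\mathbf O'$.

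This cluster contains $W'$. Either $W'=W\in\mathbf K$, or $W'=C$ is reached from $J\in\mathbf K$ along edges out of variables hidden for $\mathbf O'$. Since $Z\in\mathbf O'$, Prop. A.3 shows that the plain conditional of $W'$ in its child block depends on $Z$. ∎

**Proof of Theorem 1.** For a fixed frame and plan, the test in Step 3 is a finite system of rational equations in the mechanisms. As in [14], it holds either identically or only on a null set. There are finitely many plans. So, outside a null set, every accepted plan satisfies the hypothesis of Lemma 2. ∎

### A.2 Completeness

**Proof of Theorem 2, part 1 and running time.** Take $\mathbf D=\mathbf D^*$, and let the children of the root be the districts of $\mathbf V$. Make each block inside $\mathbf D^*$ final. In any other block, choose a pivot outside $\mathbf D^*$ that has no child in the block. Split the rest of the block into its districts. The anchors form singleton blocks, as Def. 3 requires.

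If no pivot is available, follow children inside the block from a variable outside $\mathbf D^*$ until $\mathbf D^*$ is reached. A parent of $\mathbf D^*$ outside $\mathbf D^*$ is a treatment, so the block is a trap. Conversely, a trap always stays inside one block, and none of its members can become a pivot. Thus the construction succeeds exactly when there is no trap. It uses at most $n$ pivots, each costing $O(n+m)$ time.

In a frame of $\mathcal G$, $Q[\mathbf S]$ factorizes over the districts of $\mathbf S$. Also, $\sum_jQ[\mathbf S]=Q[\mathbf S\setminus\{J\}]$ if $J\in\mathbf S$ has no child in $\mathbf S$. By induction,

$$k^{\mathbf S}_W=Q[\mathbf S_{\le W}]/Q[\mathbf S_{<W}].$$

For a final block, this involves only $\mathbf D^*\cup\mathbf X$. The plan is accepted for all mechanisms, so the output is not $\perp$. Thm. 1 shows that it is almost always correct. ∎

For part 2 we use the *nested Markov model* $\mathcal N$ of $\mathcal G$. Call a set *reachable* if it arises from $\mathbf V$ by repeatedly passing to a district or deleting a childless member. $\mathcal N$ consists of the positive distributions that factorize recursively along these operations. That is, the kernel of each reachable set involves only that set and its parents, factorizes over its districts, and sums over a childless member to the kernel of the rest.

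For a connected set $\mathbf S$, an *$\mathbf S$-tensor* is a function of $\mathbf S$ and its parents that sums to zero over each member with no child in $\mathbf S$.

**Fact [9, 7].** $\mathcal N$ is a smooth manifold. Every vector in its tangent space at the uniform distribution is a sum of $\mathbf S$-tensors, for connected sets $\mathbf S$.

The construction below adapts the perturbations of [7] and the parity arguments of [20, 8].

**Proof of Theorem 2, part 2.** Let $\mathbf T$ be a trap and put $\mathbf T_0=\mathbf T\cap\mathbf D^*$. This set contains every member with no child in $\mathbf T$, so it is nonempty.

Let $\mathcal F_1$ be the frame in the statement, with each latent variable viewed as $L$ fair signs. The frame $\mathcal F_2$ gives each $W\in\mathbf T_0$ one more sign $\sigma_W$. The new signs are uniform subject to having product 1, and are independent of the old ones. Any proper subfamily of them is independent. Mechanisms of $\mathcal F_1$ are the mechanisms of $\mathcal F_2$ that ignore the new signs.

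*1. Every distribution of $\mathcal F_2$ lies in $\mathcal N$.* By induction, a reachable set containing $\mathbf T_0$ contains $\mathbf T$, because $\mathbf T$ is connected and no member of $\mathbf T\setminus\mathbf T_0$ is childless in it. So a reachable set either misses part of $\mathbf T_0$ or has all of $\mathbf T_0$ in one district. In both cases its districts have independent exogenous variables. The functions $Q[\cdot]$ therefore provide the recursive factorization.

*2. Models near the uniform distribution.* The $\mathbf S$-tensors are spanned by finitely many products $\prod_{W\in\mathbf S}h_{\mathbf S,r,W}(w,pa_W)$, indexed by $r$, in which each factor sums to zero over $w$. To see this, take each factor to be a zero-sum function of $w$ times functions of the single parents. For a variable with a child in $\mathbf S$, the resulting function of that variable can be any indicator.

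For each pair $(\mathbf S,r)$, reserve one sign on each edge of a bidirected spanning tree of $\mathbf S$. This is possible for large $L$. Let $\sigma_{\mathbf S,r,W}$ be the product of the reserved signs at $W$. For small amplitudes $\alpha$, put

$$\theta_W=\frac1{|\mathrm{dom}\,W|}\Big(1+\sum_{(\mathbf S,r):\,W\in\mathbf S}\alpha_{\mathbf S,r,W}\,\sigma_{\mathbf S,r,W}\,h_{\mathbf S,r,W}\Big).$$

In the expansion of a product of mechanisms, the signs of $(\mathbf S,r)$ average to zero unless all or none of the members of $\mathbf S$ contribute that term. Hence

$$Q[\mathbf B]=\frac1{|\mathrm{dom}\,\mathbf B|}\sum_{\mathcal P}\prod_{\mathbf S\in\mathcal P}t_{\mathbf S},\qquad t_{\mathbf S}=\sum_r\prod_{W\in\mathbf S}\alpha_{\mathbf S,r,W}\,h_{\mathbf S,r,W}, \tag{4}$$

where $\mathcal P$ ranges over families of disjoint connected subsets of $\mathbf B$.

For each $(\mathbf S,r)$, fix all but one amplitude at a small nonzero value. The remaining amplitudes map linearly onto the tensors $t_{\mathbf S}$. By the Fact, the map from mechanisms of $\mathcal F_1$ to $P$ has rank $\dim\mathcal N$ at $t=0$, and hence nearby.

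In $\mathcal F_2$, the new signs let us add to (4) one further term, supported on $\mathbf T_0$, in the same way.

*3. A direction that changes only the effect.* For each $W\in\mathbf D^*$, choose a nonzero function $\chi_W(w)$ with sum zero. For each $W\in\mathbf D^*\setminus\mathbf Y$, choose a child $\pi(W)\in\mathbf D^*$. Put

$$h_W=\chi_W\prod_{B:\,\pi(B)=W}\chi_B,\qquad t^*=\prod_{W\in\mathbf T_0}h_W.$$

A member with no child in $\mathbf T$ occurs in $t^*$ exactly once, so $t^*$ is a $\mathbf T$-tensor.

Set $t_{\{W\}}=\rho h_W$ for $W\in\mathbf D^*\setminus\mathbf T$, with $\rho\neq0$ small. Set $t_{\mathbf T}=-st^*$, give the further term the value $st^*$, and set all other tensors to zero. The sets $\mathbf T$ and $\mathbf T_0$ overlap, so their terms never occur together in (4). They cancel in $Q[\mathbf V]$, and $P$ does not vary with $s$.

However, $\mathbf T\not\subseteq\mathbf D^*$, so

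$$P(\mathbf d^*\mid do(\mathbf x))=Q[\mathbf D^*]=\frac{1+st^*}{|\mathrm{dom}\,\mathbf D^*|}\prod_{W\in\mathbf D^*\setminus\mathbf T}(1+\rho h_W).$$

Let $e=E[\prod_{Y\in\mathbf Y}\chi_Y\mid do(\mathbf x)]$. In its expansion, a term vanishes if some $\chi_W$ occurs exactly once. A surviving term must therefore contain $h_Y$ for all $Y\in\mathbf Y$, and it must contain $h_B$ whenever it contains $h_{\pi(B)}$. So it contains every $h_W$, and $e=cs$ with $c\ne0$.

*4. Conclusion.* The point $s=0$ belongs to $\mathcal F_1$. There, the map $P$ on $\mathcal F_1$ has rank $\dim\mathcal N$, and the map $(P,e)$ on $\mathcal F_2$ has rank $\dim\mathcal N+1$. Ranks are witnessed by polynomial minors, so both statements hold at almost every mechanism $\theta$ of $\mathcal F_1$.

Near such a $\theta$, the map $(P,e)$ is a submersion from the mechanisms of $\mathcal F_2$ to $\mathcal N\times\mathbb R$. A sound procedure errs only on a null set of those mechanisms. By Fubini's theorem, almost every distribution in $\mathcal N$ near $P(\theta)$ is produced by two mechanisms outside that null set with different values of $e$. On such a distribution the procedure must return $\perp$.

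Since $P$ is also a submersion on $\mathcal F_1$, the procedure returns $\perp$ at almost every mechanism of $\mathcal F_1$ near $\theta$. Countably many such neighborhoods cover almost all mechanisms. ∎

If $|\mathbf T_0|\le2$, then $\mathcal F_2$ is itself a frame of a diagram. This justifies the remark in Section 6.

### A.3 Front-door sets

Represent bidirected edges by latent parents. As in [5], the *split graph* keeps the edges into $X$ and moves the edges out of $X$ to a new root $X^\circ$.

**Proposition A.4.** If $\mathbf Z$ is a generalized FD set, it $d$-separates $X^\circ$ from $\{X\}\cup\mathbf Y$ in the split graph.

*Proof.* A path to $\mathbf Y$ through the childless node $X$ is blocked there. The other paths to $\mathbf Y$ are blocked by (G2). A path from $X^\circ$ to $X$ is not directed, by acyclicity, so it has a collider. If the path is open, its last collider is an ancestor of $\mathbf Z$. This gives a collider-free walk between $X$ and $\mathbf Z$ that avoids $X^\circ$, contradicting (G1). ∎

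**Proof of Proposition 1.** Suppose $\mathbf T$ is a trap. Its members outside $\mathbf D^*$ are ancestors of $X$. So $X$ has a child $C\in\mathbf T\cap\mathbf D^*$, and in the split graph $\mathbf T\subseteq An(\{X\}\cup\mathbf Y)$.

Apply the moralization criterion [1]. Along a bidirected path from $X$ to $C$ in $\mathbf T$, consecutive latent nodes share a child. Thus the moral graph joins $X$ to both $C$ and $X^\circ$ through latent nodes only.

For a generalized FD set, this contradicts Prop. A.4. A BD set contains no descendant of $X$, so the connection extends from $C$ to $\mathbf Y$. This contradicts the separation of $X$ and $\mathbf Y$ in $\mathcal G_{\underline X}$. ∎

**Proof of Lemma 3.** A path from $A$ to $Z$ that is open given $X$ consists of $A\to X$ followed by a back-door path whose colliders are ancestors of $X$. Shortcutting at its last collider gives a collider-free back-door path. Conversely, a collider-free back-door path extends to an open path from $A$. The first statement follows from the completeness of $d$-separation [14].

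Suppose $\varphi_{\mathbf Z}$ is free of $A$. By the argument for children in Lemma 1, it does not vary with $\theta_X$. Let $\theta_X$ ignore its inputs and tend to a point mass at $x$. This gives $\varphi_{\mathbf Z}=P(\mathbf y\mid\mathbf z,do(x))$ for every $x$. So $X\perp\mathbf Y\mid\mathbf Z$ in all models of $\mathcal G_{\overline X}$, which implies (G2).

Conversely, assume (G1) and (G2). Let $P^\circ$ be the distribution on the split graph with $X^\circ$ uniform. Then $P(a,x,\mathbf z,\mathbf y)=P^\circ(a,x,\mathbf z,\mathbf y\mid X^\circ=x)$. By (G1), $\{A,X\}\perp\mathbf Z\mid X^\circ$. Every path from $A$ to a node other than $X$ has a collider at $X$. Together with Prop. A.4, these facts give

$$P(\mathbf y\mid x,\mathbf z,a)P(x\mid a)=P^\circ(x,\mathbf y\mid a,\mathbf z,X^\circ=x)=P^\circ(x,\mathbf y\mid a,\mathbf z).$$

Summing over $x$ gives $P^\circ(\mathbf y\mid a,\mathbf z)=P^\circ(\mathbf y\mid\mathbf z)$. ∎

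**Proof of Theorem 3.** *Part 1.* By Lemma 3, the subsets of $\mathbf R$ satisfying (G1) are the subsets of $\mathbf R'$. No member of $\mathbf R'$ is an ancestor of $X$, so all its members are ancestors of $\mathbf Y$ in $\mathcal G_{\overline X}$. For all $\mathbf Z\subseteq\mathbf R'$, condition (G2) is therefore a vertex-cut condition in one and the same moral graph. In particular, it passes to supersets within $\mathbf R'$.

So a call List$(\mathbf I',\mathbf R'')$ has a solution exactly when $\mathbf R''$ is one, and this is what the call tests. Its two branches partition the solutions, and the recursion has depth at most $|\mathbf R|$. Both bounds follow.

*Part 2.* For each nonempty $\mathbf S\subseteq\mathbf R$, define a diagram with the following edges:

- $A\to X\leftrightarrow Y$;
- $X\to Z$ for all $Z\in\mathbf R$, and all bidirected edges within $\mathbf R$;
- $Z\to Y$ for $Z\in\mathbf S$, and $Z\leftrightarrow Y$ for $Z\in\mathbf R\setminus\mathbf S$.

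The only nonadjacent pairs involve $A$. No set separates $A$ from $Y$. A set separates $A$ from $Z\in\mathbf R$ exactly when it contains $X$ and omits $Y$. Independence tests therefore reveal nothing about $\mathbf S$.

Every subset of $\mathbf R$ satisfies (G1). Condition (G2) forces $\mathbf Z\supseteq\mathbf S$, because of $X\to Z\to Y$, and $\mathbf Z\subseteq\mathbf S$, because of $X\to Z\leftrightarrow Y$. The set $\mathbf S$ does satisfy (G2), since each path is blocked at the node before $Y$.

By Lemma 3, a test of $\varphi_{\mathbf Z}$ reports only whether $\mathbf Z=\mathbf S$. Singling out one of $2^{|\mathbf R|}-1$ sets takes $2^{|\mathbf R|}-2$ such tests in the worst case. ∎
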